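\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\title{A Short Convergence Proof for Variance-Reduced Cubic-Regularized Policy Newton}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem for VR-CR-PN, the variance-reduced cubic-regularized policy Newton algorithm of Sun, Zhang, and Yang. The algorithm finds an $\epsilon$-second-order stationary point with high probability from $\tilde{\mathcal O}(\epsilon^{-3})$ trajectories. We keep the algorithm, the assumptions, and the constants in the conclusion. One inequality for the hyperbolic cosine controls all sampling errors, and one remainder bound yields descent, stationarity, and the sample count. Beyond elementary analysis and probability, the only result we quote is the Golden--Thompson inequality. The proof also allows smaller batches, which saves a logarithmic factor in the sample complexity.
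\end{abstract}

\section{Introduction}
Policy optimization in reinforcement learning is a nonconvex problem, and a policy with a small gradient may lie near a saddle point. Cubic-regularized Newton methods \cite{np} avoid strict saddle points by using curvature. They need accurate gradients, however, and estimating each gradient from scratch takes many trajectories.

The VR-CR-PN algorithm of Sun, Zhang, and Yang \cite{szy} lowers this cost by updating the previous gradient estimate with Hessian-vector products. Their main result \cite[Theorem~2]{szy} is that, with high probability, the output has gradient norm at most $6\epsilon$ and Hessian eigenvalues at least $-9\sqrt{L_3\epsilon}$, where $L_3$ is a Lipschitz constant of the Hessian.

The delicate point is that each batch size depends on the preceding step. The proof in \cite{szy} handles this by applying a vector Azuma inequality in two stages, first within each batch and then across batches. This puts a squared logarithm in the batch sizes. It also calls for a further argument, because the increments in the second stage satisfy the bounds used there only with high probability, while the inequality requires almost sure bounds.

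We show that the second stage is unnecessary, and we shorten the deterministic part of the analysis as well. The simplifications are as follows.
\begin{itemize}
\item \emph{One inequality for all sampling errors.} Adding a centered term of norm at most $a$ to an error multiplies its expected hyperbolic cosine by at most $\cosh a$. This holds for vectors and for symmetric matrices. Each correction batch then contributes a factor with a deterministic bound, whatever its size, and we multiply these bounds before taking any tail probability.
\item \emph{One remainder bound for all steps.} We analyze the truncated objective, for which the estimators are unbiased, and measure errors in units of the stopping radius. A bound on the Hessian of the model error, integrated twice, then covers both long and short steps. The inequalities of Young and H\"older are not needed.
\item \emph{One geometric series for truncation.} The truncation bias enters only at the output point, and we bound it without solving any implicit inequality for the horizon.
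\end{itemize}
Table~\ref{tab} compares the two proofs. We use no lemma from \cite{szy}.

\section{Related Work}
\paragraph{Variance Reduction}
The gradient estimator of VR-CR-PN is a recursive estimator of SPIDER type \cite{spider}, with the Hessian-aided correction of Shen et al.\ \cite{hapg}. Luo et al.\ \cite{luo} obtain high-probability bounds with a single logarithm for a broad family of recursive estimators, using a vector Freedman inequality and assuming bounded updates. Our concentration lemma combines older ideas: the chord argument of Hoeffding \cite{hoeffding}, the potential $\cosh\norm{x}$ used by Pinelis \cite{pinelis}, and the trace method of Ahlswede and Winter \cite{aw}. We claim no new concentration inequality.

\paragraph{Second-Order Policy Optimization}
Maniyar et al.\ \cite{maniyar} analyze a cubic-regularized policy Newton method without variance reduction. Khorasani et al.\ \cite{khorasani} combine cubic regularization with Hessian-aided corrections in a finite-horizon setting. In general stochastic optimization, the closest predecessor of VR-CR-PN is the method of Zhou and Gu \cite{zg}, which already has step-dependent batches and stops at a short step. The principle that long steps descend and a short step certifies stationarity comes from Nesterov and Polyak \cite{np}, and appears in stochastic form in \cite{tripuraneni,zg}. Like \cite{szy}, we follow this principle.

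\paragraph{Sample Complexity Analysis}
The rate $\tilde{\mathcal O}(\epsilon^{-3})$ appears in \cite{zg,khorasani,szy}, in each case with a squared logarithm in the gradient batch sizes. Arjevani et al.\ \cite{arjevani} reach the same exponent with Hessian-vector products, in expectation or with constant probability. The results of \cite{zg,khorasani,arjevani} concern other algorithms, and we know of no proof of the theorem considered here besides the one in \cite{szy}.

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs.}
\label{tab}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}p{1.8cm}p{3.4cm}p{2.7cm}@{}}
\toprule
\textbf{Step} & \textbf{Sun et al.\ \cite{szy}} & \textbf{This paper}\\
\midrule
Gradient error & Vector Azuma, two stages & Lemma~\ref{lem:cosh}\\
Hessian error & Matrix Azuma & Lemma~\ref{lem:cosh}\\
Cubic step & Two quoted lemmas & Lemma~\ref{lem:cubic}\\
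Progress & Three Taylor bounds and Young's inequality & One remainder bound\\
Truncation & Exact tails and three logarithmic inequalities & One geometric series\\
Sample count & H\"older's inequality & The stopping rule\\
\midrule
$b_g\epsilon^2/L_1^2$ & $2592\log^2(3T/P)$ & $64\log(4T/P)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notation}
We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix or a multilinear form. The derivative in direction $u$ is $\partial_u$. Logarithms are natural.

\section{Policy Gradient Framework}
Consider a Markov decision process $(\mathcal S,\mathcal A,p,r,\gamma,\rho)$ with transition kernel $p$, cost $r$, discount factor $\gamma\in[0,1)$, and initial distribution $\rho$. For $\theta\in\RR^d$, the policy $\pi_\theta(\cdot|s)$ is a positive density with respect to a fixed measure on $\mathcal A$, such as counting measure. An episode that terminates is continued in an absorbing state where the cost is zero and the policy does not depend on $\theta$.

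Let $\EE_\theta$ denote expectation over a trajectory $\tau=(s_0,a_0,s_1,\dots)$ generated by $\pi_\theta$, and put $r_k=r(s_k,a_k)$. The objective to be minimized and its truncation at horizon $H$ are
\[
J(\theta)=\sum_{k\ge0}\gamma^k\,\EE_\theta r_k,\qquad
J_H(\theta)=\sum_{k<H}\gamma^k\,\EE_\theta r_k .
\]

\section{Formulation of the Algorithm}
\subsection{Estimators}
Let $X_k=\sum_{i=0}^{k}\log\pi_\theta(a_i|s_i)$. The single-trajectory gradient and Hessian estimators of \cite{szy} are
\begin{align*}
\hat g(\theta,\tau)&=\sum_{k<H}\gamma^k r_k\nabla X_k,\\
\hat U(\theta,\tau)&=\sum_{k<H}\gamma^k r_k\bigl(\nabla^2X_k+\nabla X_k\nabla X_k^\top\bigr).
\end{align*}
Whenever an estimator is evaluated at a point $\theta$, the trajectory $\tau$ is drawn afresh from $\pi_\theta$.

\subsection{Algorithm}
Algorithm~\ref{alg} restates VR-CR-PN. Given the past, the samples in a batch are independent. Ties in the minimization are broken by any measurable rule.

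\begin{algorithm}[t]
\caption{VR-CR-PN \cite{szy}}
\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\theta_0$; positive integers $T,S,H,b_g,b_H$; positive numbers $B_g,M,\epsilon$.
\For{$t=0,\dots,T-1$}
  \If{$t \bmod S=0$}
    \State $g_t\gets$ mean of $b_g$ samples of $\hat g(\theta_t,\tau)$
  \Else
    \State $b_t\gets\lceil B_g\norm{h_{t-1}}^2\rceil$
    \State Draw $\alpha_1,\dots,\alpha_{b_t}$ uniformly from $[0,1]$
    \State $g_t\gets g_{t-1}+\frac1{b_t}\sum_{i}\hat U(\theta_t-\alpha_ih_{t-1},\tau_i)h_{t-1}$
  \EndIf
  \State $U_t\gets$ mean of $b_H$ samples of $\hat U(\theta_t,\tau)$
  \State Let $q_t(v)=g_t^\top v+\frac12v^\top U_tv$
  \State Choose $h_t\in\argmin_v\{q_t(v)+\frac M6\norm{v}^3\}$
  \State $\theta_{t+1}\gets\theta_t+h_t$
  \State \textbf{if} $\norm{h_t}\le\frac12\sqrt{\epsilon/L_3}$ \textbf{then return} $\theta_{t+1}$
\EndFor
\State \textbf{return} $\theta_T$
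\end{algorithmic}
\end{algorithm}

\section{Convergence Results}
The following are Assumptions 1--4 of \cite{szy}, with positive constants $R_{\max},G_1,G_2,G_3$.

\begin{assumption}[Bounded costs]\label{a:cost}
$|r(s,a)|\le R_{\max}$ for all $s,a$.
\end{assumption}

\begin{assumption}[Smooth log-policy]\label{a:policy}
The function $\log\pi_\theta(a|s)$ is three times differentiable in $\theta$, and
$\norm{\nabla^j\log\pi_\theta(a|s)}\le G_j$ for $j=1,2,3$ and all $\theta,s,a$.
\end{assumption}

As in \cite{szy}, set $\Gamma_1=1/\log(1/\gamma)$, $\Gamma_2=1/(1-\gamma)$, and
\begin{align*}
L_0&=R_{\max}\Gamma_2,\qquad L_1=R_{\max}G_1\Gamma_2^2,\\
L_2&=R_{\max}\bigl(G_2\Gamma_2^2+2G_1^2\Gamma_2^3\bigr),\\
L_3&=R_{\max}\bigl(G_3\Gamma_2^2+(6G_1G_2+2G_1^3)\Gamma_2^3\bigr).
\end{align*}

\begin{lemma}\label{lem:reg}
Under Assumptions \ref{a:cost} and \ref{a:policy}, for every horizon $H$:
\begin{enumerate}
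\item[(a)] $\EE_\theta\hat g=\nabla J_H(\theta)$ and $\EE_\theta\hat U=\nabla^2J_H(\theta)$;
\item[(b)] $|J_H|\le L_0$, $\norm{\hat g}\le L_1$, and $\norm{\hat U}\le L_2$;
\item[(c)] $\nabla^2J_H$ is $L_3$-Lipschitz.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:reg}. The required horizon depends on three quantities:
\begin{gather*}
K_1=\frac{4\Gamma_1\Gamma_2G_1R_{\max}}{\epsilon},\qquad
K_2=\frac{8\Gamma_1\Gamma_2G_2R_{\max}}{\sqrt{L_3\epsilon}},\\
K_3=\frac{64\Gamma_1^2\Gamma_2G_1^2R_{\max}}{\sqrt{L_3\epsilon}}.
\end{gather*}

\begin{theorem}\label{thm}
Let Assumptions \ref{a:cost} and \ref{a:policy} hold. Fix $\epsilon>0$, $P\in(0,1)$, and any integer $S\ge1$. Write $\ell=\log(4T/P)$ and $\ell'=\log(4Td/P)$, and run Algorithm~\ref{alg} with
\begin{itemize}
\item $M=30L_3$ and $T\ge7L_0L_3^{1/2}\epsilon^{-3/2}$;
\item $b_g\ge64L_1^2\ell/\epsilon^{2}$ and $B_g\ge64L_2^2(S-1)\ell/\epsilon^{2}$;
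\item $b_H\ge32L_2^2\ell'/(L_3\epsilon)$;
\item $H\ge1+2\Gamma_1\log\max_iK_i$ (any $H\ge1$ if $\gamma=0$).
\end{itemize}
With probability at least $1-P$, the output satisfies
\[
\norm{\nabla J(\theta_{\rm out})}\le6\epsilon,\qquad
\lambda_{\min}\bigl(\nabla^2J(\theta_{\rm out})\bigr)\ge-9\sqrt{L_3\epsilon}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:main}.

Theorem~\ref{thm} contains \cite[Theorem~2]{szy}. That theorem has the same $M$, $T$, and conclusion. Up to rounding, it takes $S=L_1L_2^{-1}\sqrt{L_3/\epsilon}$ and
\begin{align*}
b_g&=2592L_1^2\log^2(3T/P)/\epsilon^{2},\\
B_g&=2592L_2^2S\log^2(3T/P)/\epsilon^{2},\\
b_H&=144L_2^2\log(3Td/P)/(L_3\epsilon),\\
H&\ge\max_i\{2\Gamma_1\log K_i+c_i\Gamma_2\},\quad c=(1,1,6).
\end{align*}
These choices meet our conditions because $\Gamma_2\ge1$, and because $\log3x>1$ and $\log4x\le2\log3x$ for $x\ge1$.

\begin{corollary}[Total Sample Complexity]\label{cor}
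In Theorem~\ref{thm}, take $S=\lceil L_1L_2^{-1}\sqrt{L_3/\epsilon}\rceil$ and the smallest admissible $T$ and batch sizes. With probability at least $1-P$, the conclusion holds and the numbers of trajectories used are
\[
\text{Gradient: }\mathcal O(\ell\epsilon^{-3}),\quad
\text{Hessian: }\mathcal O(\ell\epsilon^{-3}+\ell'\epsilon^{-5/2})
\]
as $\epsilon\to0$, with constants depending only on $L_0,\dots,L_3$. With the batch sizes of \cite{szy}, the same bounds hold with $\ell^2$ in place of $\ell$.
\end{corollary}
The proof is in Appendix~\ref{app:cor}. The last assertion recovers the $\tilde{\mathcal O}(\epsilon^{-3})$ bound of \cite{szy}.

\section{Conclusions}
The convergence theorem for VR-CR-PN follows from a one-step inequality for the hyperbolic cosine, a bound on the error of the quadratic model, and a geometric series. Postponing the tail bound until all batches have been added removes both the two-stage concentration argument and the extra logarithm it causes. Apart from truncation, the argument uses the Markov decision process only through Lemma~\ref{lem:reg}.

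\appendices

\section{Useful Lemmas}
\subsection{Adding a Batch of Noise}
Define $\Phi(x)=\cosh\norm{x}$ for a vector $x$, and $\Phi(x)=\frac1d\tr\cosh x$ for a symmetric $d\times d$ matrix $x$. Then $\Phi(0)=1$. Moreover, $\Phi(x)\ge e^{\norm{x}}/2$ for vectors and $\Phi(x)\ge e^{\norm{x}}/(2d)$ for matrices. We use the Golden--Thompson inequality \cite{golden,thompson}: $\tr e^{x+y}\le\tr(e^xe^y)$ for all real symmetric matrices $x,y$.

\begin{lemma}\label{lem:cosh}
In either setting, let $Z_1,\dots,Z_b$ be independent with $\norm{Z_i}\le A$, and let $\xi=\frac1b\sum_i(Z_i-\EE Z_i)$. For every fixed $x$ and $\lambda>0$,
\[
\EE\,\Phi(x+\lambda\xi)\le e^{2\lambda^2A^2/b}\,\Phi(x).
\]
\end{lemma}
\begin{proof}
We show that, if $\EE y=0$ and $\norm{y}\le a$, then
\begin{equation}\label{eq:cosh}
\EE\,\Phi(x+y)\le\Phi(x)\cosh a .
\end{equation}
The lemma follows by applying \eqref{eq:cosh} $b$ times with $a=2\lambda A/b$, since $\cosh a\le e^{a^2/2}$.

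For vectors, $\norm{x+y}^2\le w:=\norm{x}^2+a^2+2x^\top y$. The variable $w$ lies between $(\norm{x}-a)^2$ and $(\norm{x}+a)^2$, and its mean is the midpoint. The function $\cosh\sqrt w=\sum_jw^j/(2j)!$ is increasing and convex for $w\ge0$. Bounding it by its chord gives
\[
\EE\,\Phi(x+y)\le\tfrac12\cosh(\norm{x}-a)+\tfrac12\cosh(\norm{x}+a),
\]
which is \eqref{eq:cosh}.

For matrices, the chord of the exponential on $[-a,a]$ gives $\EE e^{y}\preceq(\cosh a)I$. Hence
\[
\EE\tr e^{x+y}\le\tr(e^x\,\EE e^y)\le(\cosh a)\tr e^x .
\]
Adding the same bound for $(-x,-y)$ gives \eqref{eq:cosh}.
\end{proof}

\subsection{The Cubic Subproblem}
The next lemma is classical \cite{np,cgt}. We include its proof, which uses the sphere argument of \cite{cgt}.

\begin{lemma}\label{lem:cubic}
Let $q(v)=g^\top v+\frac12v^\top Uv$ with $U$ symmetric. If $h$ is a global minimizer of $q(v)+\frac M6\norm{v}^3$ and $\mu=\frac M2\norm{h}$, then
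\[
q(h)\le-\tfrac\mu2\norm{h}^2,\qquad\nabla q(h)=-\mu h,\qquad U\succeq-\mu I .
\]
\end{lemma}
\begin{proof}
Let $Q(v)=q(v)+\frac\mu2\norm{v}^2$. Stationarity of $h$ means $\nabla Q(h)=0$, so
\[
Q(v)-Q(h)=\tfrac12(v-h)^\top(U+\mu I)(v-h).
\]
This is nonnegative on the sphere $\norm{v}=\norm{h}$, where $Q$ and the cubic model differ by a constant. If $h\ne0$, every vector not orthogonal to $h$ is a multiple of such a chord $v-h$, so $U+\mu I\succeq0$ by continuity. If $h=0$, then $U\succeq0$ is the second-order necessary condition. Thus $h$ minimizes $Q$, and $Q(h)\le Q(0)=0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:reg}}\label{app:reg}
Fix $k$, and write $n=k+1$ and $X=X_k$, so that $\norm{\nabla^jX}\le nG_j$. The law of $(s_0,a_0,\dots,s_k,a_k)$ is $e^X\,d\nu$ for a measure $\nu$ that does not depend on $\theta$. Moving $\theta$ by at most $1$ changes $e^X$ by a factor of at most $e^{nG_1}$. By dominated convergence, $\EE_\theta r_k=\int r_ke^X\,d\nu$ may therefore be differentiated three times under the integral.

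The identities $\nabla e^X=e^X\nabla X$ and $\nabla^2e^X=e^X(\nabla^2X+\nabla X\nabla X^\top)$ give (a). The $k$th summands of $\hat g$ and $\hat U$ have norms at most
\begin{equation}\label{eq:terms}
R_{\max}\gamma^{n-1}nG_1
\quad\text{and}\quad
R_{\max}\gamma^{n-1}(nG_2+n^2G_1^2).
\end{equation}
Part (b) follows from $\sum_{n\ge1}\gamma^{n-1}=\Gamma_2$ and
\begin{equation}\label{eq:sums}
\sum_{n\ge1}n\gamma^{n-1}=\Gamma_2^2,\qquad
\sum_{n\ge1}n^2\gamma^{n-1}\le2\Gamma_2^3 .
\end{equation}

For (c), let $u,v$ be unit vectors, and denote directional derivatives of $X$ by subscripts. Then
\[
\partial_v\partial_u^2e^X=e^X\bigl(X_{uuv}+2X_uX_{uv}+X_vX_{uu}+X_vX_u^2\bigr).
\]
Each of the $n$ summands of $X_u$ has mean zero given the past, because $\pi_\theta(\cdot|s)$ integrates to $1$ for every $\theta$. The summands are therefore orthogonal, and $\EE_\theta X_u^2\le nG_1^2$. Hence
\[
|\partial_v\partial_u^2\,\EE_\theta r_k|\le R_{\max}\bigl(nG_3+3n^2G_1G_2+n^2G_1^3\bigr).
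\]
By \eqref{eq:sums}, $|\partial_v\partial_u^2J_H|\le L_3$. So $u^\top\nabla^2J_H\,u$ is $L_3$-Lipschitz for every unit vector $u$. This is (c), since Hessians are symmetric. \qed

\section{Proof of Theorem~\ref{thm}}\label{app:main}
For the analysis, disable the stopping test so that all $T$ iterations are defined, reading an empty average as zero. This does not affect the run up to the moment it would have stopped. Put
\[
e_t=g_t-\nabla J_H(\theta_t),\qquad E_t=U_t-\nabla^2J_H(\theta_t).
\]
Appendix~\ref{app:vr} shows that, with probability at least $1-P$,
\begin{equation}\label{eq:good}
\norm{e_t}\le\tfrac12\epsilon,\quad\norm{E_t}\le\tfrac12\sqrt{L_3\epsilon}\quad\text{for all }t<T.
\end{equation}
Appendix~\ref{app:trunc} shows that, at every point,
\begin{equation}\label{eq:bias}
\norm{\nabla(J-J_H)}\le\tfrac12\epsilon,\quad
\norm{\nabla^2(J-J_H)}\le\tfrac12\sqrt{L_3\epsilon}.
\end{equation}
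We first derive the theorem from these two facts.

\subsection{Cubic Newton Method Analysis}
Assume \eqref{eq:good}, and let $\delta=\frac12\sqrt{\epsilon/L_3}$ be the stopping radius. The two tolerances in \eqref{eq:good} equal $2L_3\delta^2$ and $L_3\delta$. Fix $t$, set $\sigma=\max\{\norm{h_t},\delta\}$, and consider the remainder
\[
D(v)=J_H(\theta_t+v)-J_H(\theta_t)-q_t(v).
\]
It satisfies $D(0)=0$, $\norm{\nabla D(0)}\le2L_3\sigma^2$, and $\norm{\nabla^2D(0)}\le L_3\sigma$. On the ball $\norm{v}\le\sigma$, Lemma~\ref{lem:reg}(c) and two integrations from the origin give
\[
\norm{\nabla^2D}\le2L_3\sigma,\quad
\norm{\nabla D}\le4L_3\sigma^2,\quad
|D|\le4L_3\sigma^3 .
\]
At $v=h_t$, add these bounds to those of Lemma~\ref{lem:cubic}, in which $\mu=15L_3\norm{h_t}$:
\begin{align}
J_H(\theta_{t+1})-J_H(\theta_t)&\le-\tfrac{15}2L_3\norm{h_t}^3+4L_3\sigma^3,\label{eq:value}\\
\norm{\nabla J_H(\theta_{t+1})}&\le19L_3\sigma^2,\label{eq:grad}\\
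\nabla^2J_H(\theta_{t+1})&\succeq-17L_3\sigma I.\label{eq:hess}
\end{align}

Let $N$ be the first $t$ with $\norm{h_t}\le\delta$, or $N=T$ if there is none. For $t<N$ we have $\sigma=\norm{h_t}$, so by \eqref{eq:value} the step lowers $J_H$ by at least $3L_3\norm{h_t}^3$. Since $|J_H|\le L_0$,
\begin{equation}\label{eq:budget}
N\delta^3\le\sum_{t<N}\norm{h_t}^3\le\frac{2L_0}{3L_3}.
\end{equation}
Thus $N\le\frac{16}3L_0L_3^{1/2}\epsilon^{-3/2}<T$, and the algorithm returns $\theta_{N+1}$. At $t=N$ we have $\sigma=\delta$, so \eqref{eq:grad}, \eqref{eq:hess}, and \eqref{eq:bias} yield
\begin{align*}
\norm{\nabla J(\theta_{\rm out})}&\le\bigl(\tfrac{19}4+\tfrac12\bigr)\epsilon\le6\epsilon,\\
\lambda_{\min}\bigl(\nabla^2J(\theta_{\rm out})\bigr)&\ge-\bigl(\tfrac{17}2+\tfrac12\bigr)\sqrt{L_3\epsilon}=-9\sqrt{L_3\epsilon}.
\end{align*}

\subsection{Variance Reduction Analysis}\label{app:vr}
We apply Lemma~\ref{lem:cosh} conditionally on the history before iteration $t$. This history fixes $\theta_t$, $h_{t-1}$, $e_{t-1}$, and the batch size.

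If $t\bmod S=0$, Lemmas \ref{lem:reg} and \ref{lem:cosh} give $\EE\,\Phi(\lambda e_t)\le\exp(2\lambda^2L_1^2/b_g)$. Otherwise, each of the $b_t$ corrections has norm at most $L_2\norm{h_{t-1}}$ and conditional mean
\[
\int_0^1\!\nabla^2J_H(\theta_t-\alpha h_{t-1})h_{t-1}\,d\alpha
=\nabla J_H(\theta_t)-\nabla J_H(\theta_{t-1}).
\]
So $e_t-e_{t-1}$ is their centered average. Because $b_t\ge B_g\norm{h_{t-1}}^2$, the step length cancels in Lemma~\ref{lem:cosh}, leaving
\[
\EE\,\Phi(\lambda e_t)\le\exp(2\lambda^2L_2^2/B_g)\;\EE\,\Phi(\lambda e_{t-1}).
\]
(The case $h_{t-1}=0$ is trivial, since then $e_t=e_{t-1}$.) At most $S-1$ such steps follow each restart. Hence, for every $t$,
\[
\log\EE\,\Phi(\lambda e_t)\le2\lambda^2\Bigl(\frac{L_1^2}{b_g}+\frac{(S-1)L_2^2}{B_g}\Bigr)\le\frac{\lambda^2\epsilon^2}{16\ell}.
\]
Markov's inequality with $\lambda=4\ell/\epsilon$ now gives
\[
\Pr\bigl(\norm{e_t}>\tfrac12\epsilon\bigr)\le2e^{\ell-2\ell}=\frac P{2T}.
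\]

For the Hessian, the same two lemmas give
\[
\log\EE\,\Phi(\lambda E_t)\le\frac{2\lambda^2L_2^2}{b_H}\le\frac{\lambda^2L_3\epsilon}{16\ell'}.
\]
Taking $\lambda=4\ell'/\sqrt{L_3\epsilon}$, we obtain
\[
\Pr\bigl(\norm{E_t}>\tfrac12\sqrt{L_3\epsilon}\bigr)\le2d\,e^{\ell'-2\ell'}=\frac P{2T}.
\]
A union bound over $t<T$ proves \eqref{eq:good}.

\subsection{Truncation Analysis}\label{app:trunc}
If $\gamma=0$, then $J=J_H$, so let $\gamma>0$. By \eqref{eq:terms}, the series for $J$ may be differentiated twice term by term. With $W_j=\sum_{n>H}n^j\gamma^{n-1}$, this gives
\begin{align*}
\norm{\nabla(J-J_H)}&\le R_{\max}G_1W_1,\\
\norm{\nabla^2(J-J_H)}&\le R_{\max}G_2W_1+R_{\max}G_1^2W_2 .
\end{align*}
The inequality $2x\le e^x$ at $x=n/(2j\Gamma_1)$ gives $n^j\le(j\Gamma_1)^j\gamma^{-n/2}$. Summing the geometric series and using the condition on $H$, we get
\[
W_j\le(j\Gamma_1)^j\,\frac{\gamma^{(H-1)/2}}{1-\sqrt\gamma}
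\le\frac{2\Gamma_2(j\Gamma_1)^j}{\max_iK_i}.
\]
By the definitions of $K_1,K_2,K_3$, the three terms above are at most $\frac12\epsilon$, $\frac14\sqrt{L_3\epsilon}$, and $\frac18\sqrt{L_3\epsilon}$, respectively. This proves \eqref{eq:bias} and completes the proof of Theorem~\ref{thm}. \qed

\section{Proof of Corollary~\ref{cor}}\label{app:cor}
On the event \eqref{eq:good}, the algorithm performs $N+1=\mathcal O(\epsilon^{-3/2})$ iterations. The restarts use at most $(1+N/S)b_g=\mathcal O(\ell\epsilon^{-3})$ trajectories, and the matrices $U_t$ use $(N+1)b_H=\mathcal O(\ell'\epsilon^{-5/2})$. For $t<N$ we have $\norm{h_t}^2\le\norm{h_t}^3/\delta$. By \eqref{eq:budget}, the corrections therefore use at most
\[
\sum_{t<N}\bigl(1+B_g\norm{h_t}^2\bigr)\le N+\frac{2L_0B_g}{3L_3\delta}=\mathcal O(\ell\epsilon^{-3})
\]
trajectories, since $B_g=\mathcal O(\ell\epsilon^{-5/2})$. The choices of \cite{szy} multiply $b_g$ and $B_g$ by $\mathcal O(\ell)$ and $b_H$ by $\mathcal O(1)$, which gives the last assertion. \qed

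\end{document}
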